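# THE DISTANCE FROM A QUADRATIC MODEL UNDER YUAN'S SWITCHING CRITERION FOR CONVEX UNCONSTRAINED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the criterion $u_k\le c$ by which subspace methods choose between a quadratic and a conic model. Let $f$ be differentiable and strictly convex on $\mathbb R^n$ with a minimizer, and let the criterion hold on every segment of a level set. We measure the distance of $f$ from a quadratic by the condition number $\kappa$ of that set after the best linear change of variables. For fixed $c\in(0,1)$, the worst $\kappa$ grows polynomially in $n$, with an exponent between $(p-2)/(p-1)$ and $2(p-2)/p$. Here $|t|^p$ is the steepest power that satisfies the criterion. Both bounds equal $2c/\omega+O(c^2)$ as $c\to0$, where $\omega\tanh\omega=1$. To first order, this is twice the exponent given by $\sum_i|x_i|^p$. For $n\ge2$ and small $c$, the worst $\kappa$ tends to $1$ if and only if $c\log n\to0$.

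**Mathematics Subject Classification.** 90C25, 90C30, 46B07.

**Keywords.** Unconstrained optimization, quadratic model, conic model, Bregman distance, level set.

## 1. Introduction

Consider the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$

and an iterative method that produces points $x_k$. Write $f_k=f(x_k)$, $g_k=g(x_k)=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The quantity

$$u_k=\left|\frac{2(f_k-f_{k+1}+g_{k+1}^Ts_k)}{s_k^Ty_k}-1\right|\tag{1.2}$$

goes back to Yuan [15] and vanishes when $f$ is quadratic. Dai, Yuan and Yuan [4] used it to decide whether $f$ is nearly quadratic on the last segment, and Liu and Liu [11] brought this test into subspace methods.

In the three-dimensional subspace method of Wang, Pei, Wei and Yao [14], the test selects the model. The quadratic model is preferred to the conic one when

$$u_k\le c_1\quad\text{or}\quad\max\{u_k,u_{k-1}\}\le c_2.\tag{1.3}$$

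The thresholds are constants that do not involve $n$, and the iterates stay in the level set $D=\{x:f(x)\le f(x_0)\}$. If (1.2) is at most $c_2$ on every segment of $D$, the conic model is therefore never selected after the first step.

The test looks at one segment at a time, whereas the model is used in other directions. This raises the following question: *if every segment of $D$ passes the test, how close is $f$ to a single quadratic?*

Let $f$ be differentiable and strictly convex with minimizer $x^*\ne x_0$. We measure closeness by

$$\kappa(f,D)=\inf_{B\succ0}\ \frac{\max_{x\in\partial D}(x-x^*)^TB(x-x^*)}{\min_{x\in\partial D}(x-x^*)^TB(x-x^*)}.\tag{1.4}$$

Since $f$ is constant on $\partial D$, this is the multiplicative error there of the best quadratic model centred at $x^*$. It equals $1$ for every strictly convex quadratic, however ill-conditioned. Let $\kappa_n(c)$ be the supremum of (1.4) over all such pairs $(f,D)$ in $\mathbb R^n$ for which (1.2) is at most $c$ on every segment of $D$.

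This hypothesis is known under other names. It says that the symmetry coefficient of Bauschke, Bolte and Teboulle [3] is at least $(1-c)/(1+c)$ on $D$. Nilsson and Giselsson [12] studied that coefficient for powers of norms. In Monge–Ampère theory it is a form of the engulfing property, and it gives growth exponents between $2/(1+c)$ and $2/(1-c)$; see Forzani and Maldonado [6].

For norms, the passage from approximate identities to approximate ellipsoids starts with Jordan and von Neumann [7]. It was made quantitative by Figiel and Pisier [5], Kwapień [9] and Tomczak-Jaegermann [13]. Combining these tools with the exponents above gives $\kappa_n(c)=O(n^{2c})$. On the other side, the function $\sum_i|x_i|^p$ gives the exponent $c/\omega+O(c^2)$, where $\omega=1.19967\ldots$ solves $\omega\tanh\omega=1$.

We show that neither exponent is the right one. For fixed $c$ and $n\to\infty$,

$$\kappa_n(c)=n^{2c/\omega+O(c^2)+o(1)}.$$

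The upper bound rests on a monotonicity formula that gives the exact growth exponents allowed by the test. The lower bound comes from a function that is superquadratic in one orthonormal basis and subquadratic in another. For fixed $c$, our two exponents differ at second order, and we do not close that gap.

The paper is arranged as follows. Section 2 analyses the criterion on a line, and Section 3 constructs the functions for the lower bound. Section 4 proves the upper bounds and the main theorems. Section 5 translates them into the progress of a step based on a quadratic model.

Throughout, $\|\cdot\|$ is the Euclidean norm. The letter $C$ denotes positive constants that may change from line to line and, unless stated otherwise, depend only on $c$. We write $a\asymp b$ for $C^{-1}b\le a\le Cb$.

## 2. The criterion on a line

### 2.1. Reformulation

For two points $x,y$, define

$$S_f(x,y)=(g(y)-g(x))^T(y-x),$$

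$$Y_f(x,y)=(g(x)+g(y))^T(y-x)-2(f(y)-f(x)).$$

Then (1.2) equals $|Y_f|/S_f$ at $(x_k,x_{k+1})$. We say that $f$ *passes at threshold $c$* on a convex set if $|Y_f|\le cS_f$ for all pairs of its points. Both sides are linear in $f$ up to the absolute value, so the property is preserved by sums and by affine substitutions.

For a differentiable strictly convex function $\varphi$ of one variable and $x<y$,

$$S_\varphi=(y-x)\int_x^yd\varphi'(t),\qquad Y_\varphi=\int_x^y(2t-x-y)\,d\varphi'(t).\tag{2.1}$$

Thus the test says that the centroid of the measure $d\varphi'$ on each interval lies within $c$ half-lengths of the midpoint.

We need two further facts. First, the identity $\varphi^*(\varphi'(t))=t\varphi'(t)-\varphi(t)$ for the convex conjugate gives

$$S_{\varphi^*}(\varphi'(x),\varphi'(y))=S_\varphi(x,y),\qquad Y_{\varphi^*}(\varphi'(x),\varphi'(y))=-Y_\varphi(x,y).\tag{2.2}$$

Second, if $\varphi(0)=\varphi'(0)=0$, the test for the pair $(0,t)$ reads

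$$\frac2{1+c}\le\frac{t\varphi'(t)}{\varphi(t)}\le\frac2{1-c}.\tag{2.3}$$

### 2.2. Power functions

For $p\ge2$ and $0\le\rho\le1$, the value of $Y/S$ for $|t|^p$ on $[-\rho,1]$ is

$$h_p(\rho)=\frac{p(1+\rho)(1-\rho^{p-1})-2(1-\rho^p)}{p(1+\rho)(1+\rho^{p-1})}.$$

Put $H(p)=\max_{0\le\rho\le1}h_p(\rho)$.

**Lemma 2.1.** *The least threshold at which $|t|^p$ passes on $\mathbb R$ is $H(p)$. For $p>2$, the maximum is attained at some $\rho\in(0,1)$. The function $H$ is a continuous increasing bijection from $[2,\infty)$ onto $[0,1)$, and*

$$H(p)=\frac\omega2(p-2)+O((p-2)^2)\qquad(p\to2).\tag{2.4}$$

*Proof.* By symmetry and scaling, it suffices to consider intervals $[x,1]$ with $-1\le x<1$. On these, the centroid of $|t|^{p-2}$ is not to the left of the midpoint.

If $x\ge0$, rescale the interval to $[0,1]$. The density becomes proportional to $(s+x/(1-x))^{p-2}$, whose ratio to $s^{p-2}$ is nonincreasing. The centroid is therefore largest for $x=0$, and the least threshold is $H(p)$.

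For $p>2$ we have $h_p(0)=(p-2)/p$, $h_p'(0)=2/p$ and $h_p(1)=0$. Hence the maximum is interior.

For $0<\rho<1$, the centroid on $[-\rho,1]$ is the mean of $s\mathbf 1_{s>\rho}$ under the density proportional to $(1+\mathbf 1_{s\le\rho})s^{p-2}$ on $[0,1]$. Its derivative in $p$ is the covariance of this nondecreasing function with $\log s$, which is positive. So $H$ is strictly increasing. It is continuous, and $(p-2)/p\le H(p)<1$ with $H(2)=0$.

Finally, Taylor expansion in $p$ gives, uniformly in $\rho$,

$$h_p(\rho)=\frac{p-2}2\cdot\frac{1-\rho^2-2\rho\log\rho}{(1+\rho)^2}+O((p-2)^2).$$

With $\rho=e^{-2z}$, the second fraction is $\tanh z+z\,\mathrm{sech}^2z$. Its derivative is $2\,\mathrm{sech}^2z\,(1-z\tanh z)$, so its maximum is attained at $z=\omega$ and equals $\omega$. □

From now on, for $c\in(0,1)$, we define

$$p=H^{-1}(c)>2,\qquad q=\frac p{p-1}.\tag{2.5}$$

By (2.4), $p-2=2c/\omega+O(c^2)$.

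### 2.3. The exact growth exponents

The bounds (2.3) use only intervals with an endpoint at $0$. Intervals that contain $0$ in their interior give more.

**Lemma 2.2.** *Let $\varphi$ be differentiable and strictly convex, and let it pass at threshold $c$ on $[-1,1]$. Put $E(t)=\varphi(t)+\varphi(-t)-2\varphi(0)$. Then*

$$C^{-1}t^pE(1)\le E(t)\le Ct^qE(1),\qquad0\le t\le1.\tag{2.6}$$

*Neither exponent can be improved.*

*Proof.* The even function $E$ also passes. Let $\mu=dE'$ on $[0,1]$, so that $E(t)=\int_0^t(t-\tau)\,d\mu(\tau)$.

Let $\ell$ be $p$ or $q$. By Lemma 2.1 and (2.2), there is $\rho\in(0,1)$ such that the centroid of $|s|^{\ell-2}$ on $[-\rho,1]$ is

$$\gamma=\frac{1-\rho}2\pm c\,\frac{1+\rho}2.$$

Here and below, the upper sign refers to $\ell=p$. Since the density is even and $\rho<1$, we have $0<\gamma<1$. Define

$$\chi(s)=\begin{cases}-2\gamma,&0\le s\le\rho,\\ s-\gamma,&\rho<s\le1.\end{cases}$$

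Folding the interval at $0$ gives $\int_0^1\chi(s)s^{\ell-2}ds=0$. In the same way, the test for $E$ on $[-\rho t,t]$ gives

$$\pm\int_0^t\chi(\tau/t)\,d\mu(\tau)\le0.\tag{2.7}$$

Put $K(s)=-\int_0^s\chi(\sigma)\sigma^{\ell-2}d\sigma$. The function $\chi$ changes sign once, from negative to positive, so $K>0$ on $(0,1)$ and $K(1)=0$. Moreover, $s^{1-\ell}K(s)$ is a positive constant on $(0,\rho]$, and $K(s)/(1-s)\to1-\gamma$ as $s\to1$. Therefore $s^{1-\ell}K(s)\asymp1-s$ on $(0,1)$, and

$$M(t):=\int_0^tK(\tau/t)\,\tau^{1-\ell}\,d\mu(\tau)\asymp t^{-\ell}E(t).$$

For almost every $z>\tau$, the derivative of $K(\tau/z)\tau^{1-\ell}$ in $z$ is $z^{-\ell}\chi(\tau/z)$. By Fubini's theorem,

$$M(1)-M(t)=\int_t^1z^{-\ell}\int_0^z\chi(\tau/z)\,d\mu(\tau)\,dz.$$

By (2.7), $M(t)\ge M(1)$ for $\ell=p$, and $M(t)\le M(1)$ for $\ell=q$. This proves (2.6). Both $|t|^p$ and $|t|^q$ pass at threshold $c$, so the exponents are sharp. □

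## 3. The construction in two bases

The function $\sum_i|x_i|^p$ passes at threshold $c$ on $\mathbb R^n$. Its unit level surface contains the coordinate vectors $e_i$ and the points $n^{-1/p}(\pm1,\dots,\pm1)$. The averages of $x^TBx$ over these two families are $n^{-1}\operatorname{tr}B$ and $n^{-2/p}\operatorname{tr}B$. Hence

$$\kappa_n(c)\ge n^{(p-2)/p}.\tag{3.1}$$

To improve on (3.1), we shorten the level set along one basis and lengthen it along another.

### 3.1. The ingredients

The use of a randomly rotated basis goes back to Kashin [8]. The following estimate is standard.

**Lemma 3.1.** *For $n\ge9$, there is an orthogonal $n\times n$ matrix $U$ such that, for every $k$, each submatrix with at most $k$ rows and $k$ columns has norm at most $7\sqrt{k\log n/n}$.*

*Proof.* Let $U$ be Haar distributed. For unit vectors $a,b$, the probability that $|b^TUa|>t$ is at most $2e^{-nt^2/2}$ [1, Lemma 2.2]. The norm of a $k\times k$ matrix is at most twice the maximum of its bilinear form on a $1/4$-net of the sphere, and such a net needs at most $9^k$ points.

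Take $t^2=10k\log n/n$. The probability of failure for a given $k$ is at most $2(9n)^{2k}n^{-5k}\le2n^{-k}$. The sum over $k$ is less than $1$. □

Fix $r>2$, and put $r'=r/(r-1)$. In this section, constants $C$ depend only on $r$. Define $\varphi$ and $\psi$ by

$$\varphi(0)=\varphi'(0)=0,\qquad\varphi''(t)=\max\{1,|t|^{r-2}\},\qquad\psi=\varphi^*.$$

Both functions are even and of class $C^2$, and both equal $t^2/2$ on $[-1,1]$. For $|t|\ge1$,

$$\varphi(t)\asymp|t|^r,\qquad\psi(t)\asymp|t|^{r'},\qquad\psi''(t)\asymp|t|^{r'-2}.$$

**Lemma 3.2.** *The functions $\varphi$ and $\psi$ pass at threshold $H(r)$ on $\mathbb R$.*

*Proof.* By symmetry, take an interval with midpoint $m\ge0$ and half-length $h$. Then $|m+s|\ge|m-s|$ for $s\ge0$. The function $\varphi''$ is nondecreasing in $|t|$, and $\varphi''-|t|^{r-2}$ is nonnegative and nonincreasing in $|t|$. Integrating over the interval, we get

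$$0\le\int(t-m)\varphi''\le\int(t-m)|t|^{r-2}\le H(r)h\int|t|^{r-2}\le H(r)h\int\varphi''.$$

Now apply (2.1) for $\varphi$, and (2.2) for $\psi$. □

### 3.2. The objective function

With $U$ from Lemma 3.1, define

$$f(x)=\sum_{i=1}^n\varphi(x_i)+\sum_{j=1}^n\psi((Ux)_j)-\frac12\|x\|^2.\tag{3.2}$$

Since $\varphi''\ge1$ and $\psi''>0$, the Hessian of $f$ is positive definite. The minimizer is $0$, and $f(x)\ge\sum_j\psi((Ux)_j)$.

**Proposition 3.3.** *Let $H(r)<c<1$. There is $C_1=C_1(r,c)$ such that, for all large $n$, the function (3.2) passes at threshold $c$ on a level set $D$ with*

$$\kappa(f,D)\ge C_1^{-1}(n/\log n)^{(r-2)/(r-1)}.$$

*Proof.* Put $a=(r-2)/r$, so that $2/r'=1+a$ and $2/r=1-a$. For a small $\varepsilon=\varepsilon(r,c)>0$, set

$$L=\left\lfloor(\varepsilon n/\log n)^{1/(1+a)}\right\rfloor,\qquad D=\{f\le L\},\qquad\eta=7\sqrt{8L\log n/n}.$$

For large $n$ we have $1\le L\le n/8$, and $\eta^2\le C\varepsilon L^{-a}$.

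*Step 1. Few coordinates leave $[-1,1]$.* Let $x\in D$ and $z=Ux$. Define

$$I(x)=\{i:|x_i|>1\},\qquad J(x)=\{j:|z_j|>1\}.$$

Write $z=z'+z''$, where $z'$ is the part supported on $J(x)$. From $\sum_j\psi(z_j)\le L$ and $r'<2$, we obtain

$$|J(x)|\le2L,\qquad\|z''\|^2\le2L,\qquad\|z'\|\le CL^{1/r'}.$$

In particular, $\psi''(z_j)\ge\lambda:=C^{-1}L^{-a}$ for all $j$.

Suppose that $I(x)$ contains $4L$ indices. Restrict $x=U^Tz''+U^Tz'$ to these indices and use Lemma 3.1. This gives

$$2\sqrt L\le\sqrt{2L}+\eta\,CL^{1/r'}\le(\sqrt2+C\sqrt\varepsilon)\sqrt L,$$

which is impossible for small $\varepsilon$. Thus $|I(x)|<4L$.

*Step 2. The test is passed on $D$.* Let $x,y\in D$ and $s=y-x$. Put $I=I(x)\cup I(y)$ and $J=J(x)\cup J(y)$. Let $P$ be the orthogonal projector onto the span of $e_i$, $i\in I$, and let $Q$ be the one onto the span of $U^Te_j$, $j\in J$. By Step 1 and Lemma 3.1, $\|PQ\|\le\eta$.

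Define

$$S_I=\sum_{i\in I}S_\varphi(x_i,y_i),\qquad S_J=\sum_{j\in J}S_\psi((Ux)_j,(Uy)_j),$$

and put $A_1=\|Qs\|$, $A_2=\|s-Qs\|$. All terms of (3.2) with $i\notin I$ or $j\notin J$ are quadratic on the segment, so they contribute nothing to $Y_f$. Lemma 3.2 and a direct summation give

$$|Y_f|\le H(r)(S_I+S_J),\qquad S_f=S_I+S_J-\|Ps\|^2+A_2^2.$$

Since $S_I\ge\|Ps\|^2$ and $S_J\ge\lambda A_1^2$, we have $S_f\ge\lambda A_1^2+A_2^2$. Also $\|Ps\|\le\eta A_1+A_2$. With $\vartheta=\eta/\sqrt\lambda\le C\sqrt\varepsilon$, it follows that

$$S_I+S_J-S_f=\|Ps\|^2-A_2^2\le\eta^2A_1^2+2\eta A_1A_2\le(\vartheta^2+\vartheta)S_f.$$

Hence $|Y_f|\le H(r)(1+\vartheta+\vartheta^2)S_f\le cS_f$ for small $\varepsilon$.

*Step 3. The shape of $D$.* For $t\ge2$, we have $f(te_i)\ge\varphi(t)-t^2/2\ge C^{-1}t^r$. So $\partial D$ contains points $t_ie_i$ with $0<t_i\le CL^{1/r}$.

Let $T>0$ solve $\psi(T)=L$, so that $T\asymp L^{1/r'}$. The entries of $U$ have absolute value at most $7\sqrt{\log n/n}\le7\sqrt\varepsilon\,L^{-1/r'}$. For small $\varepsilon$, all coordinates of $TU^Te_j$ therefore lie in $[-1,1]$. Consequently $f(TU^Te_j)=\psi(T)=L$.

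The average of $x^TBx$ over any orthonormal basis is $n^{-1}\operatorname{tr}B$. Thus, for every $B\succ0$,

$$\min_{\partial D}x^TBx\le CL^{2/r}\,\frac{\operatorname{tr}B}n,\qquad\max_{\partial D}x^TBx\ge T^2\,\frac{\operatorname{tr}B}n.$$

This gives $\kappa(f,D)\ge C^{-1}L^{2a}$. Since $2a/(1+a)=(r-2)/(r-1)$, the result follows. □

## 4. Theoretical results

### 4.1. Properties of the level set

**Assumption 4.1.** *The function $f$ is differentiable and strictly convex on $\mathbb R^n$, has a minimizer $x^*\neq x_0$, and passes at threshold $c\in(0,1)$ on $D=\{f\le f(x_0)\}$.*

We normalize $x^*=0$, $f(0)=0$ and $f(x_0)=1$. The set $D$ is compact. Let $N_D$ be its gauge, and let $N(x)=\max\{N_D(x),N_D(-x)\}$ be the norm with unit ball $D\cap(-D)$. Put $\alpha=(1-c)/(1+c)$.

By convexity, $0\le f(x)\le N(x)$ when $N(x)\le1$. It follows that

$$|g(x)^Tv|\le2N(v)\qquad\text{if }N(x)\le1/2.\tag{4.1}$$

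**Lemma 4.2.** *Under Assumption 4.1,*

$$\alpha^2N\le N_D\le N,\qquad N_D(x)^{2/(1-c)}\le f(x)\le N_D(x)^{2/(1+c)}\quad(x\in D).\tag{4.2}$$

*Put $r_0=\frac12(\alpha^2/4)^{2/(1-c)}$. If $N(x)\le r_0$ and $N(v)\le1/2$, then*

$$C^{-1}N(v)^p\le f(x+v)+f(x-v)-2f(x)\le CN(v)^q.\tag{4.3}$$

*Proof.* Integrating (2.3) along rays gives the second part of (4.2).

For the first part, let $x$ and $-bx$ lie on $\partial D$, with $b>0$, and put $\phi(t)=f(tx)$. Since $\phi(-b)=\phi(1)$, the test on $[-b,1]$ gives $|\phi'(-b)|\le\phi'(1)/\alpha$. By (2.3),

$$b|\phi'(-b)|\ge\frac2{1+c},\qquad\phi'(1)\le\frac2{1-c}.$$

Hence $b\ge\alpha^2$, which proves the first part.

Now let $N(x)\le r_0$ and $N(v)=1/2$. Then $1/4\le N(x\pm v)\le1$, so (4.2) gives $2r_0\le f(x\pm v)\le1$. Since $0\le f(x)\le r_0$, the second difference in (4.3) lies in $[2r_0,2]$. Lemma 2.2, applied to $t\mapsto f(x+tv)$, gives (4.3) for all shorter vectors. □

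Set

$$\delta=(\alpha^2r_0)^{2/(1-c)}.\tag{4.4}$$

By (4.2), $f(x)\le\delta$ implies $N(x)\le r_0$.

We use the following theorem of Figiel and Pisier [5]; see [10, Theorem 1.e.16], together with Kahane's inequality. Suppose that a norm $N_1$ has modulus of convexity at least $C^{-1}t^p$ and modulus of smoothness at most $Ct^q$. Then, for independent random signs $\epsilon_i$,

$$C_2^{-1}\Big(\sum_iN_1(v_i)^p\Big)^{2/p}\le\mathbb E\,N_1\Big(\sum_i\epsilon_iv_i\Big)^2\le C_2\Big(\sum_iN_1(v_i)^q\Big)^{2/q},\tag{4.5}$$

where $C_2$ depends only on $C$, $p$ and $q$.

**Lemma 4.3.** *Under Assumption 4.1, there is a norm $N_1\asymp N$ that satisfies (4.5), with $C_2$ depending only on $c$.*

*Proof.* Let $F(x)=f(x)+f(-x)$, and let $N_1$ be the norm with unit ball $\{F\le\delta\}$. This ball contains $\{N\le\delta/2\}$ and lies in $\{N\le r_0\}$, so $N_1\asymp N$. The function $F$ also satisfies (4.3).

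*Convexity.* Let $N_1(x)=N_1(y)=1$, and put $m=(x+y)/2$, $v=(x-y)/2$. By (2.3) and (4.3),

$$\delta N_1(m)^{2/(1-c)}\le F(m)\le\delta-C^{-1}N_1(v)^p.$$

Hence $N_1(m)\le1-C^{-1}N_1(v)^p$.

*Smoothness.* Let $N_1(x)=1$ and $N_1(v)\le1/4$. Write $v=bx+w$ with $\nabla F(x)^Tw=0$. Since $\nabla F(x)$ supports the unit ball at $x$, we have $|b|\le N_1(v)$. Thus $w'=w/(1+b)$ satisfies $N_1(w')\le3N_1(v)$.

Convexity gives $F(x-w')\ge\delta$, so (4.3) gives $F(x+w')\le\delta+CN_1(v)^q$. Convexity also gives $N_1(z)\le\max\{1,F(z)/\delta\}$ for all $z$. Therefore

$$N_1(x+v)=(1+b)N_1(x+w')\le1+b+CN_1(v)^q.$$

Adding the same inequality for $-v$, we obtain

$$N_1(x+v)+N_1(x-v)-2\le CN_1(v)^q.$$

For $N_1(v)>1/4$, this follows from the triangle inequality. The quoted theorem now applies. □

### 4.2. The distance from a quadratic

The next lemma is a version of the results of Kwapień [9] and Tomczak-Jaegermann [13], with a constant that can be taken close to $1$.

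Its proof uses the theorem of Batson, Spielman and Srivastava [2]. If $A=\sum_iz_iz_i^T$ with $z_i\in\mathbb R^l$, and $0<\varepsilon<1$, then there are weights $w_i\ge0$, at most $\lceil l/\varepsilon^2\rceil$ of them nonzero, such that

$$A\preceq\sum_iw_iz_iz_i^T\preceq\beta A,\qquad\beta=\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^2.$$

**Lemma 4.4.** *Let $N_1$ be any norm on $\mathbb R^n$, and let $m=\lceil(n+1)/\varepsilon^2\rceil$. Suppose that all $v_1,\dots,v_m$ satisfy*

$$K^{-1}\sum_iN_1(v_i)^2\le\mathbb E\,N_1\Big(\sum_i\epsilon_iv_i\Big)^2\le K\sum_iN_1(v_i)^2.\tag{4.6}$$

*Then there is $B\succ0$ with $1\le x^TBx\le K^2\beta^2$ whenever $N_1(x)=1$.*

*Proof.* By conditioning on absolute values, (4.6) also holds with standard Gaussian coefficients. Let $G(A)=\mathbb E\,N_1(Z)^2$, where $Z$ is a centred Gaussian vector with covariance $A$. Then $G$ is homogeneous of degree one, and it is monotone by Jensen's inequality.

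Let $\mu$ and $\nu$ be finitely supported nonnegative measures on the unit sphere of $N_1$, with the same second moment matrix $A$. Denote their masses by $|\mu|$ and $|\nu|$. Apply the theorem of [2] to the weighted vectors $(x,1)\in\mathbb R^{n+1}$ of each measure.

This gives measures $\mu'$ and $\nu'$, each supported on at most $m$ points. Their second moment matrices $A'$ and $A''$ lie between $A$ and $\beta A$. The last coordinate shows that $|\mu|\le|\mu'|$ and $|\nu'|\le\beta|\nu|$. Hence

$$|\mu|\le KG(A')\le K\beta\,G(A'')\le K^2\beta\,|\nu'|\le K^2\beta^2|\nu|.$$

By Farkas' lemma, the inequalities $1\le x^TBx\le K^2\beta^2$ have a symmetric solution on every finite subset of the sphere. Those for the normalized vectors $e_i$ and $e_i+e_j$ confine $B$ to a compact set. Hence there is a solution on the whole sphere, and it is positive definite. □

**Theorem 4.5.** *Let $0<c<1$, and let $p$ be given by (2.5). Then*

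$$n^{\frac{p-2}{p-1}-o(1)}\le\kappa_n(c)\le C\,n^{\min\left\{\frac{2(p-2)}p,\,1\right\}},\tag{4.7}$$

*where $o(1)\to0$ as $n\to\infty$ with $c$ fixed. In particular, both the lower and the upper limit of $\log\kappa_n(c)/\log n$ equal*

$$\frac{2c}\omega+O(c^2)\qquad(c\to0),$$

*and both tend to $1$ as $c\to1$.*

*Proof.* Proposition 3.3 applies to every $r\in(2,p)$, which gives the lower bound.

For the upper bound, take $N_1$ from Lemma 4.3 and $\varepsilon=1/2$, so that $m=4(n+1)$. We have $2/q-1=1-2/p$. Hence Hölder's inequality and (4.5) give (4.6) with $K=Cm^{(p-2)/p}$. Since $N_D\asymp N_1$, Lemma 4.4 gives $\kappa(f,D)\le Cn^{2(p-2)/p}$.

John's theorem for the symmetric body $D\cap(-D)$, see [1], together with (4.2), gives $\kappa(f,D)\le\alpha^{-4}n$. The remaining statements follow from Lemma 2.1. □

For example, $H(4)=1/\sqrt3$. At this threshold, (3.1) gives the exponent $1/2$, while (4.7) places the exponent between $2/3$ and $1$.

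Theorem 4.5 does not say when $\kappa_n(c)$ is close to $1$. The next theorem does.

**Theorem 4.6.** *There are absolute constants $c_0,C_0>0$ such that, for $0<c\le c_0$ and $n\ge2$,*

$$C_0^{-1}c\log n\le\log\kappa_n(c)\le C_0\,c\log(n/c).\tag{4.8}$$

*Consequently, along sequences in this range, $\kappa_n(c)\to1$ if and only if $c\log n\to0$.*

*Proof.* The lower bound follows from (3.1) and (2.4). In the rest of this proof, all implied constants are absolute.

By (4.1), $|Y_f|\le4c$ on the ball $\{N\le1/2\}$. Since $f(0)=0$ and $g(0)=0$, all points $x,z$ of this ball satisfy

$$g(z)^Tz-2f(z)=Y_f(0,z)=O(c),$$

$$g(x)^Tz-g(z)^Tx=Y_f(0,x)+Y_f(x,z)+Y_f(z,0)=O(c).$$

Let $N(x),N(v)\le1/4$, and take $z=x\pm v$. The two relations give

$$2f(z)=g(z)^Tx\pm g(z)^Tv+O(c)=g(x)^Tz\pm g(v)^Tz+O(c).$$

Add the two choices of sign and use the first relation again. The result is

$$f(x+v)+f(x-v)=2f(x)+2f(v)+O(c).$$

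By (4.2), $f(z)=N(z)^2+O(c)$ when $N(z)\le1$. Any nonzero pair $(x,v)$ can be scaled so that the larger of its two norms is $1/4$. Hence, for all $x$ and $v$,

$$N(x+v)^2+N(x-v)^2=2(1+O(c))\big(N(x)^2+N(v)^2\big).$$

For small $c_0$, this is (4.6) for $N$ and two vectors, with $K=1+O(c)$. A sum of $2^j$ vectors can be split into two halves, and each half can be multiplied by a new independent sign without changing the distribution. Induction then gives (4.6) for $2^j$ vectors with $K=(1+O(c))^j$.

Apply Lemma 4.4 with $\varepsilon=c$ and $j=\lceil\log_2m\rceil=O(\log(n/c))$. Together with (4.2), it gives

$$\kappa(f,D)\le\alpha^{-8}(1+O(c))^{2j},$$

which proves (4.8). Finally, if $c\log n\to0$ and $n\ge2$, then $c\log(1/c)\to0$ as well. □

## 5. The step based on a quadratic model

We now show that (1.4) governs the progress that one model matrix can guarantee. Keep the normalization of Section 4, and let $\Sigma=\{f=\delta\}$ with $\delta$ from (4.4). Define

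$$\Gamma(f,D)=\sup_{B\succ0}\ \inf_{x\in\Sigma}\ \frac{f(x)-\min_{t\ge0}f(x-tB^{-1}g(x))}{f(x)-f(x^*)}.$$

This is the fraction of the optimality gap that the best single matrix is sure to remove, from every point of $\Sigma$, in one step with exact line search.

**Theorem 5.1.** *Under Assumption 4.1, with $\kappa=\kappa(f,D)$,*

$$C^{-1}\kappa^{-p/2}\le\Gamma(f,D)\le C\kappa^{-q/2}.\tag{5.1}$$

*Hence, for fixed $c$ and $n\to\infty$, the infimum of $\Gamma(f,D)$ over all pairs satisfying Assumption 4.1 is $n^{-2c/\omega+O(c^2)+o(1)}$.*

*Proof.* Let $x\in\Sigma$, $N(d)=1$ and $\sigma=-g(x)^Td>0$. By (4.1), $\sigma\le2$. Put

$$R(t)=f(x+td)-f(x)+\sigma t\ge0.$$

By (4.3) at $x$, we have $R(t)\le Ct^q$ for $0\le t\le1/2$. If $t\ge0$ and $f(x+td)\le\delta$, then (4.3) applies at the midpoint of the segment and gives

$$R(t)\ge R(t)-2R(t/2)\ge C^{-1}t^p.$$

Maximizing $\sigma t-R(t)$, we find that the decrease obtained by exact line search lies between $C^{-1}\sigma^p$ and $C\sigma^q$.

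Let $N^*$ be the dual norm of $N$. On $\Sigma$ we have $N^*(g(x))\asymp1$, by (4.1) and $g(x)^Tx\ge\delta$. Moreover, every nonzero vector is a positive multiple of $g(x)$ for some $x\in\Sigma$.

Fix $B$, and choose coordinates in which $B=I$. For the direction $-g(x)$, we then have

$$\sigma\asymp\xi(g(x)),\qquad\xi(y)=\frac{\|y\|^2}{N^*(y)N(y)}.$$

Let $r_-$ and $r_+$ be the least and the greatest Euclidean length on the unit sphere of $N$. Then $\xi\ge r_-/r_+$.

Choose Euclidean unit vectors $y_\pm$ with $N(r_\pm y_\pm)=1$ and $\tau=y_+^Ty_-\ge0$. The hyperplane $y_-^Tz=r_-$ supports the unit ball of $N$. Hence $y=y_++y_-$ satisfies

$$\|y\|^2=2(1+\tau),\qquad N^*(y)\ge r_+(1+\tau),\qquad N(y)\ge(1+\tau)/r_-.$$

Thus $r_-/r_+\le\inf\xi\le2r_-/r_+$. By (4.2), $\inf_B(r_+/r_-)^2\asymp\kappa$, and (5.1) follows. The last statement follows from Theorem 4.5, because $p/2$ and $q/2$ are both $1+O(c)$. □

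Theorem 5.1 concerns one step and one matrix for the whole level surface. It gives no lower bound on the iteration count of a method that changes its matrix from point to point, as the method of [14] does.

## 6. Conclusion

(i) For differentiable strictly convex functions with a minimizer, Yuan's criterion on every segment of a level set keeps that set within a power of the dimension from an ellipsoid. The exponent of the worst condition number is $2c/\omega+O(c^2)$, where $2/\omega\approx1.667$.

(ii) No fixed threshold certifies a quadratic model uniformly in the dimension. For $n\ge2$ and small thresholds, the worst multiplicative error on the level surface tends to $1$ exactly when $c\log n\to0$.

(iii) The exact exponent for a fixed $c$ remains open between the bounds in (4.7). The function (3.2) is shown to pass the test only on the level set in question. For functions that pass on all of $\mathbb R^n$, our upper bounds still apply, but the lower bound proved here is (3.1).
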